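\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}[1]{\mathbb{R}^{#1}}
\newcommand{\SO}[1]{\mathsf{SO(#1)}}
\newcommand{\tr}[1]{\mathrm{tr}\left[#1\right]}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sech}{sech}

\title{\LARGE \bf
Rigid-Body Attitude Regulation on $\SO{3}$ through Unknown Stable Actuators from Arbitrarily Large Angular Rates
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper considers attitude regulation on $\SO{3}$ when the inertia and the dynamics of the actuator and sensors are unknown, so that the gyroscopic torque cannot be cancelled. Only bounds on the inertia and on the gain and settling of each device are given. The actuator has a symmetric positive definite steady-state gain, the sensors have unit gain, and the gyro is linear and time-invariant. The devices may be of any order, non-minimum phase and delayed. For every bound $\rho$ on the initial data, one third-order linear compensator is shown to bring all such plants to rest, at the desired attitude or at a half-turn from it. For finite-dimensional linear time-invariant devices, the second outcome has measure zero. If the rate measurement is unfiltered, though possibly delayed, one more controller state removes the bound $\rho$. The resulting law is smooth, time-invariant and bounded, and it is almost globally asymptotically stabilizing in the finite-dimensional case. The gain of the linear compensator is exponentially small in $\rho$. For bodies with three distinct principal moments, such a gain is shown to be necessary at high frequencies if periodic tumbling is to be excluded. For these bodies, a rate loop based on nonlinear dynamic inversion loses global stability with suitable, arbitrarily fast actuators.
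\end{abstract}

\section{Introduction}\label{sec:Intro}

Attitude controllers designed directly on $\SO{3}$ are valued because they recover from almost every initial attitude and angular velocity \cite{Chaturvedi2011,Lee2010}, even when the inertia is unknown \cite{Sanyal2009}. Almost global asymptotic stability (AGAS) is the best that continuous time-invariant feedback can offer here \cite{Bhat2000}. These guarantees assume that the commanded torque is applied at once.

In \cite{Khan2024}, Khan, Aslam, Haydar and Riaz combine nonlinear dynamic inversion (NDI) with linear compensators of arbitrary order, and they certify AGAS by linear matrix inequalities (LMIs). A related hierarchical design is given in \cite{Invernizzi2020}. One aim stated in \cite{Khan2024} is to make room for linear models of actuators and sensors, and the simulation there contains both. The theorems, however, require exact cancellation of the gyroscopic torque, which an actuator with dynamics cannot deliver. This raises the question of whether any guarantee for large angular rates survives such dynamics.

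The difficulty is that the angular velocity of a tumbling body oscillates at a frequency proportional to its magnitude. Every actuator is therefore too slow for some motions. Passivity does not help, and neither does a small gain by itself. With a delay $d$, the damping law $-k\omega$ supplies the power $-k\,\omega(t)^\top\omega(t-d)$. Along a free motion of an axisymmetric body with nutation period $2d$, this power is positive for every $k>0$ as soon as the transverse rate exceeds the axial rate.

Earlier results reflect this difficulty. In \cite{Chunodkar2011,Samiei2015}, unknown delays are handled by Lyapunov--Krasovskii functionals within an estimated region of attraction. In \cite{Mazenc2016}, the initial orientation is unrestricted, but the initial rates must satisfy a bound. In \cite{Raj2020}, AGAS is obtained for the spin axis of a gyroscope by inverting a known first-order actuator. Predictor feedback \cite{Krstic2010} is global, but uses the delay and the model. General redesigns for unmodeled input dynamics need a direct feedthrough from the command to the plant \cite{Krstic1996,Krishnamurthy2017}, or a plant in feedforward form \cite{Arcak2001}. For stable linear plants, low-gain regulation needs only the steady-state gain \cite{Davison1976}. We know of no comparable result for a rigid body at arbitrarily large rates.

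The main contribution of this paper is such a result, together with its price. The plants are described by Assumption~\ref{as:plant}: the inertia and the settling of the devices obey known bounds, the steady-state gain of the actuator is symmetric positive definite, and the sensors have unit gain. The gyro is linear and time-invariant (LTI), while the other two devices may contain arbitrarily varying bounded delays.
\begin{enumerate}
\item On any prescribed range $\rho$ of initial data, a geometric PD law with one lag filter brings every such plant to rest (Theorem~\ref{th:linear}). The final attitude is the desired one or a half-turn from it. For finite-dimensional LTI devices it is the desired one for almost all of these data.
\item If the gyro is exact up to a constant delay, one scheduling state extends this to all initial data, under any bound on the command (Theorem~\ref{th:global}). Nothing is identified or predicted.
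\item For a triaxial body, a linear rate law that excludes periodic tumbling up to the rate $\rho$ must have a smallest high-frequency gain that is exponentially small in $\rho$. This matches Theorem~\ref{th:linear} up to the constant in the exponent. With the NDI term, lowering the gain no longer extends the range of rates (Theorem~\ref{th:tumble}).
\end{enumerate}
The positive results rest on a dichotomy for Euler's equations under a small torque. Either the gyroscopic torque is dominated by a component of $\omega$ that keeps its sign, or the body is near the separatrix and flips only rarely. A component that keeps its sign passes through every slow device. Damping it strongly enough removes more energy than the phase lag can inject.

Section~\ref{sec:Prelim} describes the plants and proves the dichotomy. Section~\ref{sec:Main} contains the two control laws and their analysis. Section~\ref{sec:Example} constructs the tumbling motions, and Section~\ref{sec:Conc} lists what remains open.

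\section{Preliminaries}\label{sec:Prelim}

Let $R\in\SO{3}$ be the attitude relative to a constant desired attitude, $\omega$ the body angular velocity, $J$ the inertia matrix, $h=J\omega$ the angular momentum, and $\tau$ the applied torque. With $\omega^\times v=\omega\times v$, the motion obeys
\begin{equation}\label{eq:body}
\dot R=R\omega^\times,\qquad \dot h=f+\tau,\qquad f\triangleq h\times\omega .
\end{equation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. Relations involving derivatives hold almost everywhere. Since $f$ is orthogonal to $h$ and $\omega$, the rate of change of $|h|$ is at most $|\tau|$, and $E\triangleq\frac12\omega^\top J\omega$ satisfies $\dot E=\omega^\top\tau$.

As in \cite{Khan2024}, we use the chordal error function $\Psi=\frac12\tr{I-R}$ and the error vector $e_R$ defined by $e_R^\times=\frac12(R-R^\top)$. Then $\dot e_R=\frac12(\tr{R}I-R^\top)\omega$, and
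\begin{equation}\label{eq:chordal}
\dot\Psi=e_R^\top\omega,\qquad |\dot e_R|\le|\omega|,\qquad |e_R|^2=\Psi(2-\Psi).
\end{equation}
Thus $e_R$ vanishes only at $R=I$ and at the \emph{half-turns} $R=2nn^\top-I$, $|n|=1$.

Signals are measurable and locally bounded on $[0,\infty)$, and are extended by zero to negative times. Define
\[
\|w\|_t\triangleq\sup_{s\le t}e^{s-t}|w(s)| .
\]
A device with input $w$ and output $\tilde w$ is called an \emph{$M$-channel} with \emph{transient} $\beta\ge0$ if
\begin{equation}\label{eq:channel}
|\tilde w(t)-v|\le M\|w-v\|_t+\beta e^{-t}
\end{equation}
for all $t\ge0$ and all constant vectors $v\in\R{3}$. In words, the output is near $v$ whenever the input has recently stayed near $v$. The number $\beta$ measures the initial state of the device.

The basic example is an \emph{LTI channel},
\begin{equation}\label{eq:lti}
\begin{gathered}
\tilde w(t)=\int_{[0,\infty)}H(ds)\,w(t-s)+\tilde w_0(t),\\
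H([0,\infty))=I,\qquad \int_{[0,\infty)} e^{s}|H|(ds)\le M,
\end{gathered}
\end{equation}
where $H$ is a matrix-valued measure and $|\tilde w_0(t)|\le\beta e^{-t}$. We call it \emph{finite-dimensional} if it is given by a state-space model with spectrum in $\mathrm{Re}\,s<-1$. Every stable proper rational transfer matrix with unit steady-state gain is of this kind, for a suitable time unit and a suitable $M$. A delay $\tilde w(t)=w(t-d(t))$ with bounded initial history and any measurable $d(t)\in[0,\ln M]$ also satisfies \eqref{eq:channel}. This includes aperiodic sample-and-hold. Two $M$-channels in series form an $M^2$-channel.

\begin{assumption}\label{as:plant}
For a known $M\ge1$, the actuator $u\mapsto\tilde u$, the attitude sensor $e_R\mapsto\tilde e$ and the gyro $\omega\mapsto y$ are $M$-channels, and the gyro is an LTI channel. The torque is $\tau=D\tilde u$. The constant matrices $J$ and $D$ are symmetric, with eigenvalues in $[1/M,M]$.
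\end{assumption}

From now on $\beta$ is the largest of the three transients. The devices are taken to be well posed, in the sense that closed-loop solutions exist and can be continued while they remain bounded. If the time origin is moved to $t_0$, then \eqref{eq:channel} and \eqref{eq:lti} remain valid with the transient
\begin{equation}\label{eq:restart}
M\|w\|_{t_0}+\beta e^{-t_0}.
\end{equation}
Two further facts will be needed. For locally absolutely continuous $w$,
\begin{equation}\label{eq:osc}
\|w-w(t)\|_t\le e^{-t}|w(0)|+\int_0^te^{s-t}|\dot w(s)|\,ds .
\end{equation}
Also, the gyro accumulates no angle error:
\begin{equation}\label{eq:gyro}
y=\omega+\dot\vartheta,\qquad |\vartheta(t)|\le M\|\omega\|_t+\beta e^{-t}.
\end{equation}
Indeed, if $y_0$ is its free response, one can take
\[
\vartheta(t)=-\int_0^tH((s,\infty))\,\omega(t-s)\,ds-\int_t^\infty y_0(s)\,ds .
\]

The following lemma turns the classical phase portrait of the free rigid body \cite{Arnold1989} into an estimate that is uniform in $J$.

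\begin{lemma}[Dichotomy]\label{lem:euler}
Let the eigenvalues of $J$ lie in $[1/M,M]$. Suppose that $|h|\le r$ on a compact interval $\mathcal T$, and that $\int_{\mathcal T}|\tau|\,dt\le\delta\le r$. Then at least one of the following holds.
\begin{itemize}
\item[(a)] There is a constant unit vector $n$ such that $|f|\le M^2r\,n^\top\omega$ on $\mathcal T$.
\item[(b)] For every $L>0$, on every subinterval of length at most $L$,
\[
\int|f|\,dt\le3\pi r+3\sqrt{r\delta}\,e^{6MrL}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Use principal axes with $J_1\le J_2\le J_3$. Put $a_1=J_2^{-1}-J_3^{-1}$, $a_3=J_1^{-1}-J_2^{-1}$ and $a=a_1+a_3\le M$. Then
\begin{equation}\label{eq:f}
f=(-a_1h_2h_3,\ a\,h_1h_3,\ -a_3h_1h_2)^\top .
\end{equation}
We may assume $a>0$, since otherwise $f=0$. The function $\sigma=a_3h_1^2-a_1h_3^2$ is constant along free motions, so $|\dot\sigma|\le2ar|\tau|$.

Suppose that $\sigma>0$ throughout $\mathcal T$. Then $h_1$ keeps its sign, and $a_1^2h_3^2\le a_1a_3h_1^2$ gives
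\[
|f|^2\le(a_1a_3+a_3^2)h_1^2h_2^2+a^2h_1^2h_3^2\le a^2r^2h_1^2 .
\]
Hence (a) holds with $n$ along the first axis. If $\sigma<0$ throughout, the same argument applies to the third axis.

Otherwise $\sigma$ vanishes somewhere, and $|\sigma|\le2ar\delta$ on $\mathcal T$. By symmetry, assume $a_3\ge a/2$. At the start of the subinterval, replace $h_1$ by the number $h_1'$ of the same sign for which $\sigma=0$. Then $|h_1-h_1'|^2\le|\sigma|/a_3\le4r\delta$. The free motion $h'$ from the modified point has $|h'|\le3r$ and stays in $\{\sigma=0\}$. If $a_1=0$, it is an equilibrium. If $a_1>0$, the set $\{\sigma=0\}$ meets each sphere in two great circles that cross at equilibria, so $h'$ is constant or moves monotonically along a half circle. In all cases $\int|f(h')|\,dt\le3\pi r$.

The map $h\mapsto f$ has Lipschitz constant $6Mr$ on the ball of radius $3r$. Gronwall's inequality therefore gives $|h-h'|\le3\sqrt{r\delta}\,e^{6Mrs}$ after a time $s$. Integrating $|f(h)|\le|f(h')|+6Mr|h-h'|$ proves (b).
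\end{proof}

\section{Geometric Control without Inversion}\label{sec:Main}

Consider the following compensator, with state $x\in\R{3}$:
\begin{equation}\label{eq:law}
\begin{gathered}
\dot x=\lambda(y-x),\qquad u=-k(y+Kx)-k^2\tilde e,\\
K=m^3,\qquad\lambda=m^{-6},\qquad k=e^{-Nm}.
\end{gathered}
\end{equation}
Here $N$ is a large constant, and $m\ge N$ sets the range of rates. The state $x$ is a long-time average of the measured rate, and it is damped $K$ times more strongly than the rate itself.

The parameter $m$ is constant in Theorem~\ref{th:linear} and varies slowly in Theorem~\ref{th:global}. To treat both at once, call a solution \emph{regular} on $[0,t_*)$ if it obeys \eqref{eq:law} there, with a continuously differentiable $m(t)$, and
\begin{equation}\label{eq:regular}
\begin{gathered}
m\ge N,\qquad|\dot m|\le\sqrt k,\\
|\omega|\le m,\qquad|x|\le m,\qquad\beta\le m(0).
\end{gathered}
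\end{equation}
We put $B\triangleq|\omega(0)|+|x(0)|+|e_R(0)|+\beta$.

Assumption~\ref{as:plant} is in force throughout this section. The letters $C,C_1,C_2,C_3$ denote positive constants that depend only on $M$, and $C$ may change from line to line. The constant $N$ exceeds a threshold that depends only on $M$. Since $N\le m$, any one expression $Cm^jk^c$ with fixed $j$ and $c>0$ may then be assumed smaller than $1$. In particular,
\begin{equation}\label{eq:slow}
|\dot k|\le k/4,\qquad|\dot\lambda|\le\lambda^2,\qquad\Big|\frac{d}{dt}k^{-1/2}\Big|\le\frac N2 .
\end{equation}
By the last bound, $k$, $\lambda$ and $m^7$ stay within a factor $2$ of their values at time $t$ for all times within $m(t)^8$ of $t$.

\subsection{Closed-Loop Model}

The three unknown devices are first replaced by one scalar signal, in the manner of the normalizing signals of robust adaptive control \cite{Jiang1998}. This signal is used only in the analysis.

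\begin{lemma}\label{lem:model}
For a regular solution, let $\xi\triangleq x-\lambda\vartheta$. There is a signal $\eta\ge0$ with $\eta(0)=B/k(0)$ such that
\begin{subequations}\label{eq:model}
\begin{align}
\tau&=-kD(\omega+K\xi+ke_R)+k\Delta_1,\label{eq:tau}\\
\dot\xi&=\lambda(\omega-\xi+\Delta_2),\label{eq:xi}\\
\dot\eta&\le-\tfrac14\eta+C_1|f|+Cm^{-3}(|\omega|+|\xi|)\nonumber\\
&\qquad+Ck^2|e_R|+m^5|\dot m|,\label{eq:eta}
\end{align}
\end{subequations}
where
\begin{equation}\label{eq:Delta}
\begin{gathered}
|\Delta_1|\le C(\eta+m^{-3}|\omega|),\\
|\Delta_2|+|x-\xi|\le C\lambda(\eta+|\omega|).
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Define $\eta$ by $\dot\eta=-\frac12\eta+\phi$, where
\[
\phi\triangleq|\dot\omega|+m^{-3}(|\omega|+|x|)+m^5|\dot m| .
\]
By \eqref{eq:slow}, $e^{3t/4}k\eta$ is nondecreasing. With the variation of constants formula for $\eta$, this gives $\|k\eta\|_t=k(t)\eta(t)$ and
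\begin{equation}\label{eq:memory}
Be^{-t}+\int_0^te^{s-t}k(\phi+\eta)\,ds\le6k(t)\eta(t).
\end{equation}

Apply \eqref{eq:channel} to each sensor, with $v$ equal to its current input, and use \eqref{eq:osc}. For the attitude sensor, note that $k(t)|\dot e_R(s)|\le e^{(t-s)/4}\phi(s)$ for $s\le t$. We obtain
\[
|y-\omega|+k|\tilde e-e_R|\le C\eta,\qquad\|\omega\|_t\le|\omega|+\eta .
\]
Hence the ideal command $u^0\triangleq-k(\omega+Kx)-k^2e_R$ satisfies $|u-u^0|\le Ck\eta$. Differentiating it, and using \eqref{eq:regular} and $K\lambda=m^{-3}$, gives $|\dot u^0|\le Ck(\phi+\eta)$. Now apply \eqref{eq:channel} to the actuator with $v=u^0(t)$. By \eqref{eq:osc}, \eqref{eq:memory} and $|u^0(0)|\le B$,
\[
\begin{split}
|\tilde u-u^0|&\le M\|u-u^0\|_t+M\|u^0-u^0(t)\|_t+\beta e^{-t}\\
&\le Ck\eta .
\end{split}
\]

By \eqref{eq:gyro}, $|\vartheta|\le C(|\omega|+\eta)$ and
\[
\dot\xi=\lambda(\omega-\xi)-(\lambda^2+\dot\lambda)\vartheta .
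\]
This proves \eqref{eq:tau}, \eqref{eq:xi} and \eqref{eq:Delta}. Finally, insert $|\dot\omega|\le M(|f|+|\tau|)$, \eqref{eq:tau} and \eqref{eq:Delta} in $\phi$. The resulting coefficient of $\eta$ is at most $C(k+\lambda)\le\frac14$, and \eqref{eq:eta} follows.
\end{proof}

\subsection{Rate Control}

The term $|f|$ in \eqref{eq:eta} is quadratic in $\omega$ and does not shrink with the gain. The next lemma, which is the central step, shows that the lag filter compensates for it.

\begin{lemma}[Detumbling]\label{lem:rate}
A regular solution satisfies $|\omega|\le C(B+1)$ on $[0,t_*)$. If $t_*=\infty$ and $m$ is bounded, then $\limsup_{t\to\infty}|\omega|^2\le C/N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the initial transient.} From \eqref{eq:regular}, \eqref{eq:model} and \eqref{eq:Delta} we have $\dot\eta\le-\frac15\eta+Cm^2$. Since $|\dot m|\le1$,
\begin{equation}\label{eq:crude}
\eta\le\eta(0)e^{-t/5}+Cm^2,\qquad|\tau|\le Ck(m^4+\eta).
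\end{equation}
Let $t_1=m(0)^8$. Up to time $t_1$ we have $k\le2k(0)$, so $\int|\tau|\,dt\le CB+1$ and $|\omega|\le C(B+1)$. We may therefore assume $t_*>t_1$. Because $\eta(0)\le4m(0)e^{m(0)^2}$, for $t\ge m(0)^3$ we get
\begin{equation}\label{eq:apriori}
\begin{gathered}
\eta\le Cm^2,\qquad|\xi|\le Cm,\\
|\tau|\le Ckm^4,\qquad|\Delta_2|\le Cm^{-4}.
\end{gathered}
\end{equation}

\emph{Step 2: the average gyroscopic torque.} Pass $|f|$ through the same filter as the rate:
\[
\dot q=\lambda(|f|-q),\qquad q(0)=0 .
\]
Then $q\le Cm^2$, since $\frac d{dt}(q/m^2)\le\lambda(C-\frac12q/m^2)$. We claim that, for $t\ge t_1$,
\begin{equation}\label{eq:key}
q\le C\big(|\omega||\xi|+N^{-1/2}|\omega|+m^{-2}\big).
\end{equation}

Fix such a $t$, and let quantities without an argument be evaluated at $t$. The function $t-m(t)^7$ is increasing and exceeds $m(0)^3$ at $t_1$. Hence \eqref{eq:apriori} holds on $\mathcal T=[t-m^7,t]$, and $\int_{\mathcal T}|\tau|\,ds\le Ckm^{11}\le\sqrt k$. Lemma~\ref{lem:euler} applies with $\delta=\sqrt k$ and $r=|h|+\sqrt k\le2Mm$.

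On $\mathcal T$, the kernel $\gamma(s)=\lambda(s)\exp(-\int_s^t\lambda)$ satisfies $0\le\gamma(s)\le2\lambda e^{-\lambda(t-s)/2}$. The filter states at the start of $\mathcal T$ enter with a weight of at most $e^{-m/2}$. Therefore
\[
\Big|q-\int_{\mathcal T}\gamma|f|\,ds\Big|+\Big|\xi-\int_{\mathcal T}\gamma\,\omega\,ds\Big|\le Cm^{-4}.
\]
In case (a), the positivity of $\gamma$ gives
\[
\int_{\mathcal T}\gamma|f|\,ds\le M^2r\,n^\top\!\!\int_{\mathcal T}\gamma\,\omega\,ds\le Cr(|\xi|+m^{-4}).
\]
In case (b), take $L=\sqrt N$. Then
\[
\sqrt{r\delta}\,e^{6MrL}\le C\sqrt m\,e^{-Nm/4+12M^2\sqrt N m}\le e^{-m}.
\]
Cut $\mathcal T$ into pieces of length $L$, starting from its right end. As $\lambda L\le1$,
\[
\begin{split}
\int_{\mathcal T}\gamma|f|\,ds&\le C(r+e^{-m})\sum_{j\ge0}\lambda e^{-j\lambda L/2}\\
&\le C(r+e^{-m})/L .
\end{split}
\]
Since $r\le M|\omega|+\sqrt k$, both cases give \eqref{eq:key}.

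\emph{Step 3: the energy balance.} Let $t\ge t_1$, and define
\[
V_0\triangleq E+\frac{kK}{2\lambda}\xi^\top D\xi,\qquad Z\triangleq\eta-\frac{C_1q}{\lambda}.
\]
The terms $\pm kK\omega^\top D\xi$ cancel in $\dot V_0$, which leaves
\[
\begin{split}
\frac{\dot V_0}{k}={}&-\omega^\top D\omega-K\xi^\top D\xi+\omega^\top\Delta_1+K\xi^\top D\Delta_2\\
&-k\,\omega^\top De_R+\frac{\xi^\top D\xi}{k}\,\frac d{dt}\Big(\frac{kK}{2\lambda}\Big).
\end{split}
\]
The second line is at most $1/m$, and $|K\xi^\top D\Delta_2|\le C|\xi|/m\le|\xi|^2+Cm^{-2}$. With \eqref{eq:Delta}, and with $|f|=q+\dot q/\lambda$ in \eqref{eq:eta}, we obtain
\begin{align*}
\dot V_0&\le k\Big(-\frac{|\omega|^2}{M}-\frac{K|\xi|^2}{2M}+C_2|h|\eta+\frac Cm\Big),\\
\dot Z&\le-\tfrac14\eta+C_1q+Cm^{-2}.
\end{align*}
Set $W\triangleq V_0+4C_2k|h|Z$. We have $|Z|\le Cm^8$ and $|\frac d{dt}(k|h|)|\le Cm^4k^{3/2}$. Hence $|W-E|\le1/N$, and
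\[
\dot W\le k\Big(-\frac{|\omega|^2}{M}-\frac{K|\xi|^2}{2M}+C|\omega|q+\frac Cm\Big).
\]
By \eqref{eq:key}, $|\omega|\le m$ and Young's inequality,
\[
C|\omega|q\le\frac{|\omega|^2}{2M}+Cm^2|\xi|^2+\frac Cm .
\]
The middle term is absorbed because $K=m^3$. Using $E\le\frac12M|\omega|^2$, we arrive at
\[
\dot W\le-\frac k{M^2}\Big(W-\frac CN\Big).
\]
Thus $W\le\max\{W(t_1),C/N\}$, which gives the first assertion. If $m$ is bounded, then $k$ is bounded away from zero, which gives the second.
\end{proof}

\subsection{Attitude Control}

At small rates the body moves slowly down the gradient of $\Psi$. To express this, put $\varepsilon=k/(1+K)$ and
\begin{gather*}
\bar\omega=\omega+\varepsilon e_R,\qquad\bar\xi=\xi+\varepsilon e_R,\\
z=\big(|\bar\omega|^2+|\bar\xi|^2+\varepsilon^2|e_R|^2\big)^{1/2},\\
V=\tfrac12\bar\omega^\top J\bar\omega+\frac{kK}{2\lambda}\bar\xi^\top D\bar\xi+\frac{k\varepsilon}{M}\Psi+C_3k\eta^2 .
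\end{gather*}
Below, exponential convergence of a solution allows constants that depend on that solution.

\begin{lemma}\label{lem:att}
There are $C_3,c_0>0$, depending only on $M$, such that every regular solution with $m\le\bar m$ satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-k\Big(\frac{z^2}{4M}+\eta^2\Big)+\bar C|\dot m|\quad\text{when }|\omega|\le c_0,
\end{equation}
where $\bar C$ depends only on $M$, $N$ and $\bar m$. If also $t_*=\infty$ and $\dot m\to0$ exponentially, then $(R,\omega,x)$ converges exponentially to $(R_\infty,0,0)$, where $R_\infty$ is $I$ or a half-turn.
\end{lemma}

\begin{proof}
By \eqref{eq:regular}, \eqref{eq:Delta} and \eqref{eq:crude}, the signals $\omega,\xi,\eta$ and their derivatives are bounded in terms of $M,N,\bar m$. All terms of $\dot V$ that contain $\dot m$ are thus bounded by $\bar C|\dot m|$, and we omit them from the computation. Since $\omega+K\xi+ke_R=\bar\omega+K\bar\xi$ and $\omega^\top f=0$,
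\[
\begin{split}
\frac{\dot V}{k}={}&-\bar\omega^\top D\bar\omega-K\bar\xi^\top D\bar\xi+\frac{\varepsilon}{M}e_R^\top(\bar\omega-\varepsilon e_R)\\
&+\frac{e_R^\top f+\bar\omega^\top J\dot e_R}{1+K}+\frac{K\varepsilon}{\lambda}\bar\xi^\top D\dot e_R\\
&+\bar\omega^\top\Delta_1+K\bar\xi^\top D\Delta_2+2C_3\eta\dot\eta .
\end{split}
\]
The first line is at most $-z^2/(2M)$. As $|\omega|,|\xi|\le2z$, the second is at most $Cm^{-3}z^2$. By \eqref{eq:Delta}, the terms with $\Delta_1$ and $\Delta_2$ contribute at most $z^2/(8M)+C\eta^2+Cm^{-3}z^2$. Finally, $k^2|e_R|\le m^{-3}z$ and $|f|\le2M|\omega|z$, so \eqref{eq:eta} gives
\[
2\eta\dot\eta\le-\tfrac14\eta^2+C(|\omega|+m^{-3})^2z^2 .
\]
Choosing first $C_3$ large, then $c_0$ small, and then $N$ large proves \eqref{eq:Vdot}.

Now let $t_*=\infty$ and $\dot m=O(e^{-c_1t})$ with $c_1>0$. By Lemma~\ref{lem:rate}, \eqref{eq:Vdot} holds for all large $t$. The function $Y=z^2+\eta^2+e^{-c_1t}$ is therefore integrable. It is Lipschitz, so it tends to zero. By \eqref{eq:chordal}, $\Psi$ tends to some $\Psi_\infty\in\{0,2\}$, and eventually $|\Psi-\Psi_\infty|\le|e_R|^2$.

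Let $U=V-k\varepsilon\Psi_\infty/M+c_2e^{-c_1t}$ with $c_2$ large. For large $t$ we have $\dot U\le-c_3Y$ and $|U|\le c_4Y$, with positive constants $c_3,c_4$. Thus $U$ decreases to zero, and $\dot U\le-(c_3/c_4)U$. It follows that $\int_t^\infty Y\,ds\le U/c_3$ decays exponentially. So does $Y$, because it is Lipschitz. Hence $\omega$ and $x$ decay exponentially, and $R$ converges exponentially to a zero of $e_R$.
\end{proof}

\begin{theorem}[Linear Compensator]\label{th:linear}
For every $M\ge1$ there is $N_0$ with the following property. Let $N\ge N_0$ and $\rho\ge1$, and use \eqref{eq:law} with the constant $m=N\rho$. Then, for every plant satisfying Assumption~\ref{as:plant}:
\begin{enumerate}
\item Every solution with $|\omega(0)|,|x(0)|,\beta\le\rho$ exists for all $t\ge0$, and $(R,\omega,x)$ converges exponentially to $(R_\infty,0,0)$, where $R_\infty$ is $I$ or a half-turn.
\item The desired equilibrium is stable, that is, $\sup_t(\Psi+|\omega|+|x|)\to0$ as $\Psi(0)+B\to0$.
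\item If all three channels are finite-dimensional LTI, the initial states in 1) for which $R_\infty\ne I$ form a set of measure zero.
\end{enumerate}
If the term $k^2\tilde e$ is deleted from \eqref{eq:law}, then 1) and 2) hold for the rate loop $(\omega,x)$.
\end{theorem}

\begin{proof}
Let $[0,t_*)$ be the maximal interval on which $|\omega|,|x|<m$. The solution is regular there and $B\le4\rho$, so Lemma~\ref{lem:rate} gives $|\omega|\le C\rho$. Then $|y|\le C\rho$ by \eqref{eq:channel}, and $|x|\le C\rho$ by \eqref{eq:law}. Since $C\rho<m/2$, we have $t_*=\infty$, and Lemma~\ref{lem:att} proves the first statement.

If $\Psi(0)+B$ is small, so is $V(0)$. By \eqref{eq:Vdot}, $V$ does not increase while $|\omega|\le c_0$, and a small $V$ makes $\Psi$, $\omega$ and $x$ small. This proves the second statement. For the rate loop, repeat all the arguments with $e_R$, $\tilde e$ and $\Psi$ replaced by zero, which is consistent with \eqref{eq:chordal}.

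In the third statement, the closed loop is a smooth ordinary differential equation. The channel states tend to zero with their inputs, so each solution in 1) converges to an equilibrium. At the half-turn about $n$ we have $\dot e_R=-nn^\top\omega$. Let $H_u,H_y,H_e$ be the transfer matrices of the actuator, the gyro and the attitude sensor. A number $s>0$ is an eigenvalue of the linearization if the matrix
\[
Js^2+DH_u(s)\Big[ks\Big(1+\frac{K\lambda}{s+\lambda}\Big)H_y(s)-k^2H_e(s)nn^\top\Big]
\]
is singular. By \eqref{eq:lti}, each transfer matrix differs from $I$ by at most $Ms$. For $s=\varepsilon\zeta$ with $\zeta\in[\frac12,\frac32]$, the displayed matrix divided by $k^2$ therefore differs from $D(\zeta I-nn^\top)$ by at most $C/N$. The latter has determinant $\zeta^2(\zeta-1)\det D$, which changes sign on this interval. Hence there is a positive eigenvalue.

We now use the center-stable manifold theorem \cite[Theorem III.7]{Shub1987}. If a fixed point of a smooth local diffeomorphism has an eigenvalue outside the unit circle, it has an open neighborhood such that all points whose forward orbits remain there lie on a $C^1$ disc of positive codimension. Apply this to the time-one map, and cover the compact set of half-turn equilibria by finitely many such neighborhoods. A solution converging to one of these equilibria lies on one of the discs at some integer time. Its initial state thus belongs to a countable union of null sets.
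\end{proof}

\begin{remark}
The compensator depends only on $M$ and $\rho$. In particular, its order does not grow with the order of the devices, and there is no LMI whose feasibility has to be assumed. Any known bound on the delays is accommodated by the choice of the time unit.
\end{remark}

\subsection{Stability Guarantees for All Initial Rates}

To remove the bound $\rho$, we let $m$ follow the measured rate. Scheduling a low-gain family is a familiar way to pass from semiglobal to global results \cite{Megretski1996}. Here $m$ must move faster than the angular momentum can grow, yet much more slowly than the filter.

Let $\sat:\R{3}\to\R{3}$ be smooth, with $\sat(v)=v$ for $|v|\le1$ and $|\sat|\le2$. Let $p$ be a smooth nondecreasing function on $[0,\infty)$, with $p=1$ on $[0,1]$ and $p(s)\ge s/2$. With $k,K,\lambda$ as in \eqref{eq:law}, consider the controller on $\R{3}\times(N,\infty)$ given by
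\begin{equation}\label{eq:sched}
\begin{split}
\dot x&=\lambda(y-x),\\
\dot m&=\sqrt k\,\tanh\big(2Np(|y|)-m\big),\\
u&=-k^{3/4}\sat\big(k^{1/4}(y+Kx+k\tilde e)\big).
\end{split}
\end{equation}
It is smooth and time-invariant. Since $|u|\le2e^{-3N^2/4}$, it meets any prescribed bound on the command when $N$ is large.

\begin{theorem}[Scheduled Compensator]\label{th:global}
For every $M\ge1$ there is $N_0$ with the following property. Let $N\ge N_0$, and apply \eqref{eq:sched} to any plant satisfying Assumption~\ref{as:plant} whose gyro is $y(t)=\omega(t-d)$, with an unknown constant $d\in[0,\ln M]$. Then:
\begin{enumerate}
\item Every solution exists for all $t\ge0$, and $(R,\omega,x,m)$ converges exponentially to $(R_\infty,0,0,2N)$, where $R_\infty$ is $I$ or a half-turn.
\item The equilibrium $(I,0,0,2N)$ is stable.
\item If $d=0$ and the other two channels are finite-dimensional LTI, this equilibrium is almost globally asymptotically stable.
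\end{enumerate}
If the term $k\tilde e$ is deleted, the equilibrium of the rate loop $(\omega,x,m)$ is stable and attracts every solution.
\end{theorem}

\begin{proof}
We have $\dot m>0$ for $m<2N$ and $|\dot m|\le\sqrt k$, so $m$ stays above $N$ and \eqref{eq:slow} holds. Then $\|u\|_t\le2k^{3/4}$, and \eqref{eq:channel} gives
\[
|\tau|\le Ck^{3/4}+M\beta e^{-t}.
\]
Hence no solution escapes in finite time. The function $b=|h|+1+M\beta e^{-t}$ satisfies $\dot b\le Ck^{3/4}$. For large $t$ we have $|\tau|\le2$ on $[t-d,t]$, and therefore
\[
b/C\le1+|y|\le Cb .
\]

Suppose that $m\le\sqrt N\,b$ at such a time. Since $p(s)\ge(1+s)/3$, we get $2Np(|y|)\ge m+1$. Thus $\dot m\ge\frac12\sqrt k$, and
\[
\frac d{dt}\big(m-\sqrt N\,b\big)\ge\tfrac14\sqrt k .
\]
By \eqref{eq:slow}, $k^{-1/2}$ grows at most linearly, so $\int_0^\infty\sqrt k\,dt=\infty$. It follows that $b\le m/\sqrt N$ from some time on. From then on,
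\[
|\omega|,\ |y|\le Cm/\sqrt N\le m/4 .
\]
Whenever $|x|\ge m$, we now have $\frac d{dt}(|x|-m)\le-\frac34\lambda m+\sqrt k\le-\sqrt k$. So $|x|\le m$ for all large $t$.

Eventually $|\tilde e|\le M+1$, and the argument of $\sat$ has norm at most $Ck^{1/4}m^4\le1$. The controller then obeys \eqref{eq:law}. For large $t_0$, the transients \eqref{eq:restart} are at most $Cm(t_0)/\sqrt N+C\le m(t_0)$. After the time origin is moved to $t_0$, the solution is regular on $[0,\infty)$.

By Lemma~\ref{lem:rate}, $\omega$ is bounded. Hence $y$ is bounded, and so is $m$ by \eqref{eq:sched}. The second part of that lemma now shows that $|y|\le1$ for large $t$. From then on,
\begin{equation}\label{eq:mfinal}
\dot m=\sqrt k\,\tanh(2N-m),
\end{equation}
so $m\to2N$ and $\dot m\to0$ exponentially. Lemma~\ref{lem:att} proves the first statement.

Next, let $\Psi(0)+B+|m(0)-2N|$ be small. As long as $\omega$ and $x$ stay small, we have $|y|\le1$, the saturation is inactive, and the solution is regular. Moreover, \eqref{eq:mfinal} holds, so the total variation of $m$ is at most $|m(0)-2N|$. Then \eqref{eq:Vdot} gives $V\le V(0)+\bar C|m(0)-2N|$, which keeps $\Psi$, $\omega$ and $x$ small for all time. This proves the second statement.

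At a half-turn, the linearization is that of Theorem~\ref{th:linear} with $m=2N$, together with a decoupled stable mode for $m$. The measure-zero argument given there proves the third statement. The rate loop is also treated as in that proof.
\end{proof}

\begin{remark}
The restriction on the gyro is used only to compare $|y|$ with $|h|$. A low-pass gyro can report a small signal during a fast tumble, and $m$ would then be chosen too small.
\end{remark}

\section{Sustained Tumbling of a Triaxial Body:\\ An Example}\label{sec:Example}

This section shows that the exponentially small gain in Theorem~\ref{th:linear} reflects a real obstruction, and that inversion does not remove it. Take an exact gyro and $D=I$, and consider the rate laws
\begin{equation}\label{eq:ndi}
u=\chi\,\omega\times J\omega-\Gamma(s)\,\omega,\qquad\chi\in\{0,1\},
\end{equation}
where $\Gamma$ is any proper finite-dimensional LTI compensator. The case $\chi=1$ is the NDI rate law of \cite{Khan2024}, with exact inertia, zero reference and no external torques. The actuator is a moving average with a small ripple,
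\begin{equation}\label{eq:average}
\tau(t)=\frac\nu{2\pi}\int_0^{2\pi/\nu}\!\big[I+2\,\mathrm{Re}(Ge^{i\nu s})\big]u(t-s)\,ds,
\end{equation}
where $G\in\mathbb C^{3\times3}$. It is an LTI $M$-channel whenever $e^{2\pi/\nu}(1+2|G|)\le M$.

\begin{theorem}[Periodic Tumbling]\label{th:tumble}
Let $J$ have three distinct eigenvalues. There is a constant $C_J$, depending only on $J$, with the following property. Let $\nu>0$ and $0<\delta\le1$. Suppose that the state matrix of $\Gamma$ has no eigenvalue at a nonzero integer multiple of $i\nu$, and that the smallest singular value $g$ of $\chi i\nu J+\Gamma(i\nu)$ is positive. If
\begin{equation}\label{eq:ceiling}
\rho\ge C_J\,\nu\Big(1+\max\Big\{0,\ \ln\frac{\nu}{\delta g}\Big\}\Big),
\end{equation}
then for some $G$ with $|G|\le\delta$, the rate loop \eqref{eq:ndi}, \eqref{eq:average} has a periodic solution with $\rho/C_J\le|\omega(t)|\le\rho$ for all $t$.
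\end{theorem}

\begin{proof}
\emph{Step 1: four flips sustained by a small torque.} With the notation of \eqref{eq:f}, we have $a_1,a_3>0$. Introduce the coordinates
\begin{gather*}
P=\tfrac12\sqrt a\,(\sqrt{a_3}\,h_1-\sqrt{a_1}\,h_3),\\
Q=\tfrac12\sqrt a\,(\sqrt{a_3}\,h_1+\sqrt{a_1}\,h_3),\qquad S=\sqrt{a_1a_3}\,h_2 .
\end{gather*}
For a suitable sinusoidal torque proportional to $\alpha$, Euler's equations become
\begin{equation}\label{eq:PQS}
\begin{gathered}
\dot P=SP-\alpha\sin t,\qquad\dot Q=-SQ+\alpha\cos t,\\
\dot S=Q^2-P^2 .
\end{gathered}
\end{equation}
Start from $(P,Q,S)=(r,0,0)$, with $r$ large and $0\le\alpha\le e^{-r}$. The norm of $(P,Q,S)$ changes at a rate of at most $\alpha$. On $[0,\pi/4]$ we thus have $|S|\le r+1$, and
\begin{equation}\label{eq:Q}
Q(t)=\alpha\int_0^t\cos s\,\exp\Big(-\int_s^tS\Big)ds=O(e^{-r/5}),
\end{equation}
because $\frac15<1-\frac\pi4<\frac14$.

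Write $P=\ell\sin\varphi$ and $S=-\ell\cos\varphi$, with $\varphi(0)=\pi/2$. Then $\ell=r+O(e^{-2r/5})$, and
\[
\dot\varphi=-P+\frac{\alpha S\sin t+PQ^2}{\ell^2}=-r\sin\varphi+O(e^{-2r/5}).
\]
The interval $[-\pi/2,\pi/2]$ is forward invariant, and $-r\sin\varphi$ is decreasing on it. So $\varphi$ stays within $O(e^{-2r/5})$ of the unperturbed solution. Consequently, on $[0,\pi/4]$,
\begin{equation}\label{eq:sech}
\begin{split}
P&=r\sech(rt)+O(re^{-2r/5}),\\
S&=-r\tanh(rt)+O(re^{-2r/5}).
\end{split}
\end{equation}
The exponential in \eqref{eq:Q} is then $(1+o(1))\cosh(rt)/\cosh(rs)$. For $\alpha=e^{-r}$ and large $r$, the contribution of $s\in[0,1/r]$ already gives $Q(\pi/4)\ge e^{-r/4}>P(\pi/4)$. For $\alpha=0$ we have $Q(\pi/4)=0<P(\pi/4)$. Hence $P(\pi/4)=Q(\pi/4)$ for some $\alpha\in(0,e^{-r})$, which we now fix.

The system \eqref{eq:PQS} has the two reversing symmetries
\begin{align*}
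(P,Q,S)(t)&\mapsto(P,-Q,-S)(-t),\\
(P,Q,S)(t)&\mapsto(Q,P,S)(\pi/2-t).
\end{align*}
Our solution agrees with its first image at $t=0$ and with its second image at $t=\pi/4$. By uniqueness, it is invariant under both. Therefore
\begin{gather*}
(P+iQ)(t+\tfrac\pi2)=i\,(P+iQ)(t),\\
S(t+\tfrac\pi2)=-S(t).
\end{gather*}
The solution is thus $2\pi$-periodic and has zero mean. By \eqref{eq:Q} and \eqref{eq:sech}, the first Fourier coefficient of $P+iQ$ is
\[
\frac2\pi\int_{-\pi/4}^{\pi/4}(P+iQ)e^{-it}\,dt\ \longrightarrow\ 2\quad\text{as }r\to\infty .
\]

Euler's equations are invariant under $\omega(t)\mapsto\nu\omega(\nu t)$, $\tau(t)\mapsto\nu^2\tau(\nu t)$. For all large $r$, we therefore have a zero-mean solution of period $2\pi/\nu$ with
\begin{equation}\label{eq:orbit}
\begin{gathered}
r\nu/c\le|\omega(t)|\le c\,r\nu,\qquad|\hat\omega|\ge\nu/c,\\
\tau=2\,\mathrm{Re}(\hat\tau e^{i\nu t}),\qquad|\hat\tau|\le c\,\nu^2e^{-r}.
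\end{gathered}
\end{equation}
Here a hat denotes the Fourier coefficient of $e^{i\nu t}$, and $c\ge1$ depends only on $J$.

\emph{Step 2: closing the loop.} Take $r=\rho/(c\nu)$. If $C_J\ge c^2$ is large enough, then \eqref{eq:ceiling} makes $r$ large enough for \eqref{eq:orbit}, and gives $|\hat\tau|\le\frac12\delta g|\hat\omega|$.

The signal $\omega$ is smooth and has zero mean. By the assumption on the eigenvalues, its Fourier series defines a periodic, zero-mean state response of $\Gamma$. The term $\omega\times J\omega=\tau-J\dot\omega$ also has zero mean. The resulting command $u$ is thus periodic with zero mean, and
\[
\hat u=\chi\hat\tau-\big(\chi i\nu J+\Gamma(i\nu)\big)\hat\omega,\qquad|\hat u|\ge\tfrac12g|\hat\omega| .
\]
The actuator \eqref{eq:average} maps this command to $2\,\mathrm{Re}(G\hat ue^{i\nu t})$. With $G=\hat\tau\hat u^*/|\hat u|^2$, this is exactly the required torque, and $|G|\le\delta$.
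\end{proof}

\begin{remark}[Sharpness]
Fix $M>1$, a triaxial $J$ allowed by Assumption~\ref{as:plant}, and $\nu>2\pi/\ln M$. Choose $\delta\in(0,1]$ with $e^{2\pi/\nu}(1+2\delta)\le M$, and let $\rho\ge C_J\nu$. Suppose that a linear law ($\chi=0$) meets the eigenvalue condition, and that no admissible actuator gives it a nonzero periodic solution with $|\omega|\le\rho$. By Theorem~\ref{th:tumble},
\[
g\le(\nu/\delta)\,e^{1-\rho/(C_J\nu)}.
\]
The rate loop of Theorem~\ref{th:linear} has this property, since on such a solution $|x|\le\rho$ and the transients \eqref{eq:restart} may eventually be taken at most $\rho$. Its gain is $g\ge k=e^{-N^2\rho}$. Thus the largest possible $g$ is $e^{-\Theta(\rho)}$.
\end{remark}

\begin{remark}[Fixed Laws and NDI]
Suppose that $(Js+\Gamma)^{-1}$ is stable, and let $\Sigma(s)=Js(Js+\Gamma)^{-1}$ be the nominal sensitivity. Since $\Gamma(Js+\Gamma)^{-1}=I-\Sigma$ equals $I$ at $s=0$, $\det\Gamma$ does not vanish identically. Theorem~\ref{th:tumble} therefore applies for all large $\nu$ and both values of $\chi$. So for a triaxial body, each such law fails to be globally stabilizing with some arbitrarily fast actuator. For $\chi=1$ we have, in addition, $\nu/g\le|J^{-1}|\,\|\Sigma\|_\infty$. Periodic tumbling then occurs at rates of order $\nu(1+\ln(\|\Sigma\|_\infty/\delta))$, however low the bandwidth of the design. This does not contradict \cite{Khan2024}, whose theorems assume an ideal actuator. We do not claim that the periodic solution is attracting.
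\end{remark}

\section{Conclusion}\label{sec:Conc}

A rigid body can be brought to rest from arbitrarily large rates without a model of its inertia or its actuator, provided the bounds and steady-state gains of Assumption~\ref{as:plant} hold. A third-order linear compensator suffices on any prescribed range of initial data. With an unfiltered gyro, one more state covers all initial data, and gives AGAS for finite-dimensional LTI devices. For triaxial bodies, the range of a linear rate law grows only logarithmically as its high-frequency gain is reduced, and with the inversion term it does not grow with detuning.

The constants in the proofs are very conservative, and \eqref{eq:law} should not be read as a tuning rule. The results concern regulation without disturbances or noise, and the measure-zero statements are proved only for finite-dimensional devices. Tracking, a nonsymmetric steady-state gain, and a global result with a filtered gyro remain open.

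\end{document}
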